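# Strategic Delay in Global Games: A Short Proof of the Welfare Gain under Low Noise or Heavy Discounting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit a two-stage global game with infinitely many agents, linear payoffs, and Gaussian prior and signals, in which an agent may wait, see what fraction of the others has acted, and then join at a discount. Park, Touri, and Vasconcelos showed that, for homogeneous threshold equilibria with Pareto-dominant play in the second stage, this option raises welfare when either the discount factor $\gamma$ or the noise level $\sigma$ is small enough. We obtain both statements from the single sufficient condition $\gamma\sigma\le(1-\gamma)\Phi(-\sigma)^3$, where $\Phi$ is the standard normal CDF. The proof rests on two elementary Gaussian estimates and one unilateral deviation. It needs neither uniqueness of the two-stage equilibrium nor any knowledge of how that equilibrium varies with the parameters.

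## I. Introduction

Suppose that a large population faces a task whose difficulty each agent measures with noise. Joining is profitable only if enough others join as well. An agent can commit at once, or can watch the early turnout and decide later for a reduced payoff. Late joiners make an early commitment safer, but the possibility of being a late joiner makes it less attractive. A designer who can offer or withhold the second stage needs to know which effect prevails.

Coordination problems with noisy private information are studied as *global games* [1], [2], with applications ranging from bank runs to task allocation among robots [3]. Dasgupta [4] showed that a costly option to delay reduces coordination failure as the noise vanishes. Larson [5] found that delay lowers inefficiency in all equilibria of a two-player model.

The closest work is that of Park, Touri, and Vasconcelos [6], whose model we use. Their main efficiency result [6, Theorem 3] states that the second stage improves welfare for small $\gamma$ when $\sigma$ is fixed, and for small $\sigma$ when $\gamma$ is fixed. Their proof has four components:

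1. differentiating the indifference function to obtain monotonicity and uniqueness for $\sigma^2<2\pi$, with uniqueness assumed otherwise;
2. differentiating welfare with respect to the threshold;
3. perturbing the equilibrium away from $\gamma=0$;
4. finding the limits of the equilibrium thresholds as $\sigma\to0$.

We keep their plan of first ordering the thresholds of the two games and then comparing welfare, but need none of these four components. One inequality orders the thresholds in both regimes, at any noise level. Welfare is then compared by letting one agent imitate single-stage play, a standard device for ranking equilibria under positive spillovers [7], [8]. The argument is self-contained. It concerns only the infinite population, and the finite-population results of [6] are neither used nor reproved.

Section II describes the game, and Section III derives the equilibrium conditions. Section IV states the theorem, and Section V concludes. The theorem is proved in the Appendix.

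## II. System Model

### A. Agents and actions

There are infinitely many agents and two stages. Agent $i$ chooses $A_i^{(1)},A_i^{(2)}\in\{0,1\}$ subject to $A_i^{(1)}+A_i^{(2)}\le1$. Action $1$ is *risky* and action $0$ is *safe*.

### B. Information and feedback

The fundamental is $\Theta\sim\mathcal N(0,1)$. Agent $i$ sees $Y_i=\Theta+Z_i$, where the $Z_i\sim\mathcal N(0,\sigma^2)$ are independent of each other and of $\Theta$, and $\sigma>0$. Between the stages, the fraction $S$ of agents who have acted is announced. We write $\Phi$ and $\phi$ for the standard normal CDF and density, and $x^+=\max\{x,0\}$.

### C. Policies, utility, and equilibrium

A policy selects $A_i^{(1)}$ from $Y_i$, and $A_i^{(2)}$ from $(Y_i,S)$. If a fraction $F$ takes the risky action over the two stages, agent $i$ earns

$$
\big(A_i^{(1)}+\gamma A_i^{(2)}\big)(F-\Theta),\qquad \gamma\in(0,1).
$$

No single agent affects $S$ or $F$. A common policy is a *Bayesian Nash equilibrium* (BNE) if no agent can raise its expected utility by deviating alone. The *single-stage game* is obtained by imposing $A_i^{(2)}=0$.

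## III. Infinite-Population Model

### A. Threshold policies and the second stage

Let every agent act in the first stage exactly when $Y_i\le\tau$, for a common $\tau\in\mathbb R$. Given $\Theta=\theta$, the law of large numbers makes $S$ equal to

$$
p_\tau(\theta)\overset{\text{def}}{=}\Phi\Big(\frac{\tau-\theta}{\sigma}\Big),
$$

so $S$ reveals $\theta$. As in [6], the remaining agents play the Pareto-dominant continuation: all of them join if $\theta\le1$, and none does otherwise. Total participation is therefore

$$
F_\tau(\theta)\overset{\text{def}}{=}\begin{cases}1,&\theta\le1,\\ p_\tau(\theta),&\theta>1.\end{cases}
$$

We call $\tau$ a *two-stage equilibrium threshold* if this policy is a BNE.

### B. Equilibrium condition

An agent who waits does best by joining exactly when $\theta\le1$, and then earns $\gamma(1-\theta)^+$. The advantage of acting early in state $\theta$ is thus

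$$
g_\tau(\theta)\overset{\text{def}}{=}\big(1-\gamma\mathbb 1(\theta\le1)\big)\big(F_\tau(\theta)-\theta\big).
$$

Write $\mathbb E_y$ for expectation given $Y_i=y$. The indifference functions of the two games are

$$
\Delta(\tau)\overset{\text{def}}{=}\mathbb E_\tau\big[g_\tau(\Theta)\big],\qquad
\Delta_{\rm single}(\tau)\overset{\text{def}}{=}\mathbb E_\tau\big[p_\tau(\Theta)-\Theta\big].
$$

We standardize the posterior as in [6]. Put $m=\tau/(1+\sigma^2)$ and $r=(1+\sigma^2)^{-1/2}\in(0,1)$. Given $Y_i=\tau$,

$$
\Theta=m+\sigma rZ,\qquad p_\tau(\Theta)=\Phi(\sigma m-rZ),\qquad Z\sim\mathcal N(0,1). \tag{1}
$$

**Lemma 1.** *The equilibrium thresholds of the two-stage game are the zeros of $\Delta$. Those of the single-stage game are the zeros of $\Delta_{\rm single}$.*

*Proof.* The function $g_\tau$ decreases strictly to $0$ on $(-\infty,1]$, and is negative and strictly decreasing on $(1,\infty)$. Raising $y$ translates the Gaussian posterior to the right, so $y\mapsto\mathbb E_y[g_\tau(\Theta)]$ is continuous and strictly decreasing. Hence acting early exactly when $y\le\tau$ is optimal if and only if this function vanishes at $y=\tau$. The same reasoning applies to $p_\tau(\theta)-\theta$. ∎

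### C. Single-stage benchmark

The closed form in the next proof is the usual one for linear Gaussian global games [2].

**Lemma 2.** *For every $\sigma>0$, the function $\Delta_{\rm single}$ has exactly one zero $\tau^\star_{\rm single}$. If $\tau\le\tau^\star_{\rm single}$, then $\Delta_{\rm single}(\tau)\ge0$ and $m<\Phi(\sigma)$.*

*Proof.* Let $Z'$ be an independent copy of $Z$, and let $\kappa=\sigma/\sqrt{1+r^2}<\sigma$. By (1),

$$
\Delta_{\rm single}(\tau)=\mathbb P(Z'+rZ\le\sigma m)-m=\Phi(\kappa m)-m.
$$

This function of $m$ is positive on $(-\infty,0]$, concave on $[0,1]$, and negative on $[1,\infty)$. So it has exactly one zero $m_0\in(0,1)$ and is positive to the left of it. Finally, $m_0=\Phi(\kappa m_0)<\Phi(\sigma)$. ∎

## IV. Coordination Efficiency

Efficiency is measured by the expected utility of an agent when everyone uses the threshold $\tau$. Since $\mathbb P(Y_i\le\tau\mid\Theta)=p_\tau(\Theta)$, this *welfare* equals

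$$
W_{\text{two-stage}}(\tau)=\mathbb E\Big[p_\tau(\Theta)\big(F_\tau(\Theta)-\Theta\big)+\gamma\big(1-p_\tau(\Theta)\big)(1-\Theta)^+\Big]
$$

with the option to delay, and

$$
W_{\text{single-stage}}(\tau)=\mathbb E\Big[p_\tau(\Theta)\big(p_\tau(\Theta)-\Theta\big)\Big]
$$

without it. These are the welfare functions of [6, Section V], written as expectations.

### A. When is a second stage worth offering?

Define

$$
\Gamma(\sigma)\overset{\text{def}}{=}\frac{\Phi(-\sigma)^3}{\Phi(-\sigma)^3+\sigma}.
$$

Because $\sigma/\Phi(-\sigma)^3$ increases continuously from $0$ to $\infty$, the map $\Gamma$ is a decreasing bijection from $(0,\infty)$ onto $(0,1)$.

**Theorem 1.** *In the game of Sections II and III, let $\sigma>0$ and $0<\gamma\le\Gamma(\sigma)$. Then a two-stage equilibrium threshold exists, and every such threshold $\tau^\star$ satisfies $\tau^\star>\tau^\star_{\rm single}$ and*

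$$
W_{\text{two-stage}}(\tau^\star)>W_{\text{single-stage}}(\tau^\star_{\rm single}). \tag{2}
$$

*In particular:*

1. *for each $\sigma>0$, inequality (2) holds for all $\gamma\in(0,\bar\gamma_\sigma)$, where $\bar\gamma_\sigma=\Gamma(\sigma)$;*
2. *for each $\gamma\in(0,1)$, inequality (2) holds for all $\sigma\in(0,\bar\sigma_\gamma)$, where $\bar\sigma_\gamma=\Gamma^{-1}(\gamma)$.*

*Proof.* See the Appendix. ∎

Statements 1 and 2 are the two parts of [6, Theorem 3], now with explicit constants and without a uniqueness assumption.

**Remark 1.** The monotonicity of $\Delta$ used in [6] does not extend to all noise levels. Fix $\gamma\in[0,1)$ and $m\ne0$, and let $\sigma\to\infty$ in (1). By dominated convergence, $\Delta\big((1+\sigma^2)m\big)$ tends to

$$
\mathbb E\Big[(1-\gamma)(1-m-Z)^++\big(\mathbb 1(m>0)-m-Z\big)\mathbb 1(m+Z>1)\Big].
$$

This limit jumps upward by $\Phi(-1)$ at $m=0$, so $\Delta$ is not decreasing when $\sigma$ is large. The proof of Theorem 1 is unaffected, because it uses only the continuity and the sign of $\Delta$.

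## V. Conclusions and Future Work

In the infinite-population game, the welfare gains under heavy discounting and under low noise follow from the same estimate. When $\gamma\le\Gamma(\sigma)$, the support expected from late joiners outweighs the losses that waiting would avoid, so more agents act early than in the single-stage game. An agent then gains even by keeping its single-stage policy. The bound $\Gamma$ is only sufficient, and we have not optimized it. The exact boundary of the region where delay helps, and the welfare comparison for finitely many agents, are left for future work.

## References

[1] H. Carlsson and E. van Damme, "Global games and equilibrium selection," *Econometrica*, vol. 61, no. 5, pp. 989–1018, 1993.

[2] S. Morris and H. S. Shin, "Global games: Theory and applications," in *Advances in Economics and Econometrics*, vol. 1, pp. 56–114, Cambridge University Press, 2003.

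[3] A. Kanakia, B. Touri, and N. Correll, "Modeling multi-robot task allocation with limited information as global game," *Swarm Intelligence*, vol. 10, no. 2, pp. 147–160, 2016.

[4] A. Dasgupta, "Coordination and delay in global games," *Journal of Economic Theory*, vol. 134, no. 1, pp. 195–225, 2007.

[5] N. Larson, "Strategic delay and efficiency in global games," working paper, University College London, 2003.

[6] S. Park, B. Touri, and M. M. Vasconcelos, "Strategic delay and coordination efficiency in global games," arXiv:2604.05298, 2026.

[7] R. Cooper and A. John, "Coordinating coordination failures in Keynesian models," *Quarterly Journal of Economics*, vol. 103, no. 3, pp. 441–463, 1988.

[8] P. Milgrom and J. Roberts, "Rationalizability, learning, and equilibrium in games with strategic complementarities," *Econometrica*, vol. 58, no. 6, pp. 1255–1277, 1990.

## Appendix

### A. Proof of Theorem 1

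Write $a=\tau^\star_{\rm single}$ and $\delta=\Phi(-\sigma)$, so that the hypothesis reads $\gamma\sigma\le(1-\gamma)\delta^3$. We omit the argument $\Theta$ of $p_\tau$ and $F_\tau$.

**Part I: Thresholds.** Since $1-\gamma\mathbb 1(\Theta\le1)=(1-\gamma)+\gamma\mathbb 1(\Theta>1)$,

$$
\Delta(\tau)=(1-\gamma)\,\mathbb E_\tau[F_\tau-\Theta]-\gamma\,\mathbb E_\tau\big[(\Theta-F_\tau)\mathbb 1(\Theta>1)\big]. \tag{3}
$$

Let $\tau\le a$. By Lemma 2, $\mathbb E_\tau[p_\tau-\Theta]\ge0$ and $m<1-\delta$. We bound the two expectations in (3) using (1).

For the first, $F_\tau-p_\tau\ge0$ always. If $Z\le0$, then $\Theta<1$, and so $F_\tau-p_\tau=\Phi(rZ-\sigma m)\ge\Phi(Z-\sigma)$. As $\phi(z)\ge\phi(z-\sigma)$ for $z\le0$,

$$
\mathbb E_\tau[F_\tau-\Theta]\ \ge\ \mathbb E_\tau[F_\tau-p_\tau]\ \ge\ \int_{-\infty}^0\Phi(z-\sigma)\,\phi(z-\sigma)\,dz\ =\ \frac{\delta^2}{2}. \tag{4}
$$

For the second, if $\Theta>1$, then $m<(1-\delta)\Theta$, that is, $\delta\Theta<\Theta-m=\sigma rZ$. As $F_\tau\ge0$ and $\mathbb E[Z^+]=1/\sqrt{2\pi}<1/2$,

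$$
\mathbb E_\tau\big[(\Theta-F_\tau)\mathbb 1(\Theta>1)\big]\ \le\ \frac{\sigma}{\delta}\,\mathbb E[Z^+]\ <\ \frac{\sigma}{2\delta}. \tag{5}
$$

Substituting (4) and (5) into (3) gives

$$
\Delta(\tau)>\frac{(1-\gamma)\delta^3-\gamma\sigma}{2\delta}\ge0\qquad\text{for all }\tau\le a.
$$

Hence every zero of $\Delta$ exceeds $a$. A zero exists because $\Delta$ is continuous, by (1) and dominated convergence, and because (3) and $F_\tau\le1$ give $\Delta(\tau)\le(1-\gamma)(1-m)<0$ for large $\tau$. By Lemma 1, these zeros are the two-stage equilibrium thresholds.

**Part II: Welfare.** Let $\tau^\star$ be any of them. Since $\tau^\star>a$, we have $F_{\tau^\star}\ge p_{\tau^\star}>p_a>0$ in every state. An agent could deviate by acting in the first stage exactly when $Y_i\le a$, and never acting in the second. In a BNE this deviation is not profitable, so

$$
W_{\text{two-stage}}(\tau^\star)\ \ge\ \mathbb E\big[p_a\,(F_{\tau^\star}-\Theta)\big]\ >\ \mathbb E\big[p_a\,(p_a-\Theta)\big]\ =\ W_{\text{single-stage}}(a).
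$$

This is (2). Statements 1 and 2 follow because $\gamma<\Gamma(\sigma)$ in both cases. ∎
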